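\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Sharp limits for the recovery of non-uniform splines from a polynomial projection and incomplete boundary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bendory, Dekel and Feuer recover a spline of degree $r$ with separated knots from its projection onto polynomials of degree $N$ and its derivatives at the endpoints, by Total Variation (TV) minimization. We determine how far this can go when the $\ell$ highest derivatives are missing at both endpoints, $2\ell\le N+r$. TV minimization then recovers no spline with a knot in the layer $\sqrt{1-x^2}\le 2\ell/(N+r+1)$, and deep in this layer every method is exponentially unstable. Outside the layer we give an explicit metric in which, for knots at a sufficiently large constant distance from the layer, the critical separation is exactly the critical constant of band-limited super-resolution. Both directions are uniform in $N$, $r$ and $\ell$.
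\end{abstract}

\section{Introduction}

A spectral method returns a polynomial, even when the solution that it approximates has jumps in some derivative. Bendory, Dekel and Feuer \cite{BDF} proposed to recover such jumps by TV minimization. Their model is a spline of degree $r$ on $[-1,1]$ whose projection onto $V_N$, the polynomials of degree at most $N$, is known. They prove exact recovery for $N\ge128$ if, in the metric $\rho(x,x')=|\arccos x-\arccos x'|$, the knots are $4\pi/N$ apart and $2\pi/N$ away from the endpoints. De Castro and Mijoule \cite{DM} treated noisy projections. Fernandez-Granda \cite{FG} improved the underlying trigonometric result of \cite{CF}, which lowers $4\pi$ to $2.52\pi$ for $N\ge10^3$.

These separation conditions do not deteriorate as $r$ grows, but they rest on a second hypothesis: the values $f^{(j)}(\pm1)$ are given for all $j\le r$. (Theorem 6 of \cite{BDF} lists $j\le r-1$, but its proof also uses $j=r$, as does \cite{DM}.) A boundary value problem normally supplies only the first few of these values. In this work we find the price of the missing ones.

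Fix integers $N,r\ge0$ and $0\le\ell\le r+1$, and put
\[
n=N+r+1,\qquad \nu=2\ell,\qquad m=n-\nu .
\]
We always assume $m\ge1$. Let $\mathcal F_r$ be the space of functions $g$ for which $g^{(r+1)}$ is a finite complex measure on $(-1,1)$. The data of $g$ are
\[
Dg=\bigl(\Pi_Ng;\ g^{(j)}(-1),\ g^{(j)}(1),\ 0\le j\le r-\ell\bigr),
\]
where $\Pi_N$ is the orthogonal projection of $L^2(-1,1)$ onto $V_N$. Thus $\ell=0$ means full boundary data and $\ell=r+1$ means none. A spline with knots $X=\{x_j\}$ and jumps $c_j\ne0$ is an $f\in\mathcal F_r$ with $f^{(r+1)}=\sum_jc_j\delta_{x_j}$, a finite nonempty sum. The recovery program is
\begin{equation}\label{P}
\min_{g\in\mathcal F_r}\|g^{(r+1)}\|_{TV}\quad\text{subject to}\quad Dg=Df .
\end{equation}

\begin{definition}
For $0\le t\le\pi$ and $x,x'\in[-1,1]$, let
\[
\Phi(t)=\int_0^t\Bigl(n^2-\frac{\nu^2}{\sin^2\theta}\Bigr)_+^{1/2}d\theta,\qquad \varphi(x)=\Phi(\arccos x),
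\]
and $d(x,x')=|\varphi(x)-\varphi(x')|$.
\end{definition}

If $\ell=0$ then $d=n\rho$. In general $\Phi(\pi)=\pi m$. With $t_*=\arcsin(\nu/n)$, the function $\Phi$ is constant on $[0,t_*]$ and on $[\pi-t_*,\pi]$, and strictly increasing in between. So $d$ collapses each of two boundary layers to a point.

Let $B_\sigma$ be the space of entire functions of exponential type at most $\sigma$ that are bounded on $\mathbb R$, with the supremum norm on $\mathbb R$.

\begin{definition}
A number $\Delta>0$ is admissible if, for every finite $\Delta$-separated set $\{y_j\}\subset\mathbb R$ and all $|\omega_j|=1$, some $F\in B_1$ with $\|F\|\le1$ satisfies $F(y_j)=\omega_j$. We write $\Delta_*$ for the infimum of the admissible numbers.
\end{definition}

This is the critical constant of TV super-resolution on the line. It satisfies
\begin{equation}\label{star}
2\pi\le\Delta_*\le2.52\pi .
\end{equation}
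The upper bound is a rescaling of \cite[Proposition 2.3]{FG}: for $f_c\ge10^3$, unimodular values at $1.26/f_c$-separated points of $\mathbb R/\mathbb Z$ are interpolated by a trigonometric polynomial of degree $f_c$ and norm one. The lower bound is a zero count. If $\Delta$ is admissible, a limit of interpolants gives a real $F\in B_1$ with $F(0)=-1$ such that $1-F$ has a double zero at each $k\Delta$, $k\ne0$, and Jensen's formula forces $\Delta\ge2\pi$. See \cite{FD} for a finer converse on the circle.

Our first result concerns a single knot.

\begin{theorem}\label{th:edge}
There is an absolute constant $c_0>0$ such that the following hold for $\ell\ge1$.
\begin{enumerate}
\item[(i)] A spline with a knot $x$ such that $d(x,\{\pm1\})<c_0$ is not a solution of \eqref{P}. This includes every knot with $\sqrt{1-x^2}\le2\ell/n$.
\item[(ii)] If $f$ has the single knot $x$, with jump $1$, and $\sqrt{1-x^2}\le2\ell/n$, then some $g\in C^\infty[-1,1]$ has $Dg=Df$ and
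\[
\|g^{(r+1)}\|_{L^1}\le2\Bigl(\frac{en\sqrt{1-x^2}}{4\ell}\Bigr)^{2\ell}.
\]
\item[(iii)] If $\ell\ge3$ and $N\ge N_0(r)$, no spline with a knot at $\cos(2\pi/N)$ is a solution of \eqref{P}.
\end{enumerate}
\end{theorem}

The knot in (iii) is allowed in \cite{BDF}, so that theorem cannot lose three boundary derivatives. For cubic splines without boundary data, (i) shows that it fails for every $N\ge128$. The second result says that the distance between knots must also be measured by $d$.

\begin{theorem}\label{th:sep}
Let $0<\Delta<\Delta_*$. There are a finite $\Delta$-separated set $\{y_j\}\subset\mathbb R$, numbers $c_j\neq0$ with $\sum|c_j|=1$, and constants $\beta<1$ and $L>\max|y_j|$ with the following property. For all $N,r,\ell$ and all $y_0\in[L,\pi m-L]$, a spline $f$ with jumps $c_j$ at the knots $\varphi^{-1}(y_0+y_j)$ has the same data as some $g\in C^\infty[-1,1]$ with $\|g^{(r+1)}\|_{L^1}\le\beta$. In particular, $f$ is not a solution of \eqref{P}. If $\Delta<\pi$, then $\beta>0$ may be prescribed arbitrarily.
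\end{theorem}

The third result shows that these lower bounds are attained. Write $d_X(x)=\min\{1,d(x,X)\}$ and $I_j=\{x:d(x,x_j)<1\}$.

\begin{theorem}\label{th:conv}
For every $\Delta>\Delta_*$ there are $L$ and $C$, depending only on $\Delta$, such that for all $N,r,\ell$, every spline $f$ whose knots satisfy
\[
d(x_i,x_j)\ge\Delta\quad(i\ne j),\qquad d(x_j,\{\pm1\})\ge L
\]
is the unique solution of \eqref{P}. Moreover, if $f_1,g\in\mathcal F_r$, $Dg=D(f+f_1)$ and $\|g^{(r+1)}\|_{TV}\le\|(f+f_1)^{(r+1)}\|_{TV}$, then
\begin{equation}\label{stab}
\sum_j\bigl|g^{(r+1)}(I_j)-c_j\bigr|+\int d_X^2\,d|g^{(r+1)}|\le C\|f_1^{(r+1)}\|_{TV}.
\end{equation}
\end{theorem}

Thus the critical separation is exactly $\Delta_*$ in the metric $d$, at every location far enough from the layers, whatever the degree and the amount of boundary data. Section 4 shows that, for $1\le\ell\le n/4$, the zone that must be excluded has Chebyshev width $t_*+\Theta(\ell^{1/3}/n)$. We do not determine $\Delta_*$ or compute $c_0$ and $L$. Nor do we decide whether the precise constants of \cite{BDF} suffice for $\ell=1,2$.

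Part of this applies to every method. In exact arithmetic a knot in the layer can still be found, for instance by Prony's method, since the data determine the moments of $(1-x^2)^\ell f^{(r+1)}$ up to degree $m$. But if $Dg=Df$, then $f$ has the same data as the spline $f/2$ perturbed by $g/2$. So a method that estimates the jumps as in \eqref{stab}, even with known knots, must have $C\ge\sum|c_j|/\|g^{(r+1)}\|_{TV}$. By Theorem \ref{th:edge}(ii), the knot $\cos(2\pi/N)$ forces $C\ge\frac12(\ell/9)^{2\ell}$ when $\ell\ge9$ and $r<N$. By Theorem \ref{th:sep}, no method is uniformly stable at a $d$-separation below $\pi$.

The dual polynomials of \eqref{P} are incomplete polynomials. It is classical that these attain their norm outside the two layers \cite{LSV,ST}, and the last sentence of Theorem \ref{th:edge}(i) and part (ii) come from this fact and its quantitative form. Up to normalization, $d\Phi$ is the weighted equilibrium measure \cite{ST}. For $\ell=0$, the uniqueness in Theorem \ref{th:conv} is essentially the reflection argument of \cite{BDF}. For $\ell\ge1$ reflection does not apply, and our main tool is a transfer of band-limited functions to incomplete polynomials that is uniform in $n$ and $\ell$ (Lemma \ref{transfer}). Limit theorems in this spirit, for exponential weights, are due to Ganzburg \cite{Ga}. Sufficient separation conditions in a metric adapted to the measurements appear in \cite{PKP}, under hypotheses on a kernel.

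Section 2 describes the dual polynomials, Section 3 proves the three theorems, and Section 4 restates them in the metric $\rho$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and absolute.

\section{Dual Polynomials with Zeros at the Endpoints}

Let $W=(1-x^2)^\ell V_m\subset V_n$, with the supremum norm on $[-1,1]$.

\begin{lemma}\label{dual}
Let $f\in\mathcal F_r$. If $Dg=Df$, then $\langle g^{(r+1)},q\rangle=\langle f^{(r+1)},q\rangle$ for all $q\in W$. Conversely, every measure with these inner products is $g^{(r+1)}$ for exactly one $g$ with $Dg=Df$. The infimum in \eqref{P} equals
\[
\max\{|\langle f^{(r+1)},q\rangle|:q\in W,\ \|q\|\le1\},
\]
and it is unchanged if $g$ is restricted to $C^\infty[-1,1]$.
\end{lemma}

\begin{proof}
Integration by parts gives
\[
\langle g^{(r+1)},q\rangle=\sum_{i=0}^r(-1)^i\bigl[q^{(i)}g^{(r-i)}\bigr]_{-1}^1+(-1)^{r+1}\int_{-1}^1q^{(r+1)}g\,dx .
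\]
For $q\in W$ the terms with $i<\ell$ vanish and $q^{(r+1)}\in V_N$. So the right side is a linear functional of $Dg$, nonzero if $q\ne0$. The data lie in a space of dimension $N+1+2(r+1-\ell)=m+r+2$. Hence the common kernel of these functionals has dimension $r+1$, and it contains $D(V_r)$.

If $p\in V_r$ and $Dp=0$, then $p=(1-x^2)^{r+1-\ell}p_1$ with $\deg p_1\le2\ell-r-2<N$, and $\int p\bar p_1=0$ gives $p=0$. So $D$ maps $V_r$ bijectively onto the kernel, which proves the converse.

The maximum is clearly a lower bound for the infimum. Integration against $W$ maps $C^\infty[-1,1]$, with the $L^1$ norm, onto $W^*$. The dual of the resulting quotient norm is the supremum norm on $W$. As $W$ is finite dimensional, the quotient norm is the norm of $W^*$, which proves the last sentence.
\end{proof}

Consequently, a spline solves \eqref{P} if and only if there is a dual polynomial
\begin{equation}\label{cert}
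q\in W,\qquad\|q\|=1,\qquad q(x_j)=\bar c_j/|c_j|\quad\text{for all }j.
\end{equation}

Put $a=\cos t_*$ and $b=\sin t_*=\nu/n$. Let $\Omega$ be the strip $0<\Re t<\pi$ with the real segments $(0,t_*]$ and $[\pi-t_*,\pi)$ removed. On $\Omega$, the function $n^2-\nu^2/\sin^2t$ omits $(-\infty,0]$, so it has an analytic square root $\kappa$ with $\Re\kappa>0$. We extend $\Phi$ to $\Omega$ by $\Phi(t)=\int_{t_*}^t\kappa$. On $[t_*,\pi/2]$ the function $\kappa$ is nondecreasing and concave, so
\begin{equation}\label{conc}
\tfrac12(t-t_*)\kappa(t)\le\Phi(t)\le(t-t_*)\kappa(t),\qquad t_*\le t\le\pi/2 .
\end{equation}
For $q\in W$ we write $Q(t)=q(\cos t)$, and $\tilde q=q\circ\varphi^{-1}$ on $(0,\pi m)$.

\begin{lemma}\label{growth}
Let $q\in W$ and $\|q\|\le1$.
\begin{enumerate}
\item[(a)] $|Q(t)|\le e^{|\Im\Phi(t)|}$ on $\Omega$.
\item[(b)] For $0<t\le t_*$, we have $|Q(t)|\le e^{-H(t)}$, where
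\[
H(t)=\int_t^{t_*}\bigl(\nu^2/\sin^2\theta-n^2\bigr)^{1/2}d\theta.
\]
\item[(c)] For $0<y<\pi m$, the function $\tilde q$ extends analytically to the disc $|w-y|<\frac14\min\{y,\pi m-y\}$, where $|\tilde q(w)|\le e^{|\Im w|}$. In particular, $|\tilde q^{(k)}|\le C$ on $[1,\pi m-1]$ for $k\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are the weighted Bernstein--Walsh inequality \cite{ST}, whose proof we recall. Off $[-a,a]$, let
\[
U(z)=\Re\int_a^z\frac{n\sqrt{\zeta^2-a^2}}{\zeta^2-1}\,d\zeta,
\]
with the root asymptotic to $\zeta$. The integrand has residue $\ell$ at $\pm1$ if $\ell\ge1$, behaves like $n/\zeta$ at infinity, and has imaginary boundary values on the cut. Thus $U$ is single valued and vanishes on the cut, and $U-\ell\log|1-z^2|$ is harmonic off the cut and equals $m\log|z|+O(1)$ at infinity. So $\log|q|-U$ is subharmonic and bounded above, and the maximum principle gives $|q|\le e^U$. The substitution $\zeta=\cos t$ gives $U(\cos t)=\Im\Phi(t)$ for $\Im t>0$, and $U(\cos t)=-H(t)$ for $0<t\le t_*$. The lower half of $\Omega$ follows by conjugation.

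For (c), we may assume $y=\Phi(\tau)$ with $\tau\le\pi/2$. Since $\Re\Phi'>0$ on the convex strip $t_*<\Re t<\pi-t_*$, the function $\Phi$ is univalent there. By Koebe's theorem and \eqref{conc}, the image of the disc $|t-\tau|<\tau-t_*$ contains the disc $|w-y|<y/4$. Now use (a) and Cauchy's estimates.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{th:edge}}

By \eqref{cert}, part (i) follows from the next statement:
\begin{equation}\label{peak}
\ell\ge1,\quad q\in W,\quad|q(x)|=\|q\|=1\quad\Longrightarrow\quad d(x,\{\pm1\})\ge c_0 .
\end{equation}
By symmetry, and after rotating $q$ and taking its real part, we may assume that $q$ is real, $x=\cos\tau$ with $\tau\le\pi/2$, and $Q(\tau)=1$. Then $Q'(\tau)=0$, and $\tau\ge t_*$ by Lemma \ref{growth}(b).

Put $h=(b/(an^2))^{1/3}$. We have
\[
(ab/h)^{3/2}=na^2b=m(1+b)b\ge\frac{m\nu}{m+\nu}\ge\frac23,
\]
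so $h\le2ab$. On the disc $|t-t_*|\le ab/10$ we have $|\sin t|\asymp b$ and $|\sin(t+t_*)|\asymp ab$. Therefore
\begin{equation}\label{airy}
\Bigl|n^2-\frac{\nu^2}{\sin^2t}\Bigr|=n^2\,\frac{|\sin(t-t_*)\sin(t+t_*)|}{|\sin t|^2}\asymp\frac{|t-t_*|}{h^3}.
\end{equation}
Lemma \ref{growth}(a) now gives $|Q|\le C$ for $|t-t_*|\le h/20$, and so $|Q''|\le C/h^2$ for $|t-t_*|\le h/40$.

Suppose that $\tau\le t_*+\epsilon h$ with $\epsilon\le1/40$. Taylor's formula at $\tau$, Lemma \ref{growth}(b) and \eqref{airy} give
\[
1-C\epsilon^2\le Q(t_*-\epsilon h)\le\exp(-c\epsilon^{3/2}).
\]
This is false for a sufficiently small absolute $\epsilon$. For this $\epsilon$ we conclude that $\Phi(\tau)\ge\Phi(t_*+\epsilon h)\ge c\epsilon^{3/2}=:c_0$, which proves \eqref{peak}.

For (ii), let $t=\arccos|x|$, $s=\sin t$ and $w=(1-s^2/b^2)^{1/2}$. Then
\[
H(t)\ge\int_s^b\Bigl(\frac{\nu^2}{\xi^2}-n^2\Bigr)^{1/2}d\xi=\nu\Bigl(\log\frac{b(1+w)}s-w\Bigr)\ge\nu\log\frac{2b}{es}.
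\]
Lemmas \ref{dual} and \ref{growth}(b) give the claim.

For (iii), suppose that \eqref{cert} holds for infinitely many $N$, with $r$ fixed. We get real $q_N\in W$ with $q_N(\cos(2\pi/N))=\|q_N\|=1$. The functions $q_N(\cos(\pi z/N))$ are bounded by $e^{\pi(n/N)|\Im z|}$. A subsequence converges to an even entire function $G$ with
\[
|G(z)|\le e^{\pi|\Im z|},\qquad G(z)=O(z^6)\ \text{ at }0,\qquad G(2)=1,\qquad G'(2)=0 .
\]
Let $R(z)=(z^2-1)(z^2-9)/(z^4(z^2-4))$. The odd function $\pi G(z)R(z)/\sin\pi z$ is $O(k^{-2})$ on the circles $|z|=k+\frac12$, so its residues sum to zero. It is regular at $0,\pm1,\pm3$. Its residue at each of $\pm2$ is $((z-2)R)'(2)=103/256$. At $\pm k$, $k\ge4$, its residue has modulus at most $R(k)<k^{-2}$. Hence $103/256\le\sum_{k\ge4}k^{-2}<1/3$, a contradiction. \qed

\subsection{Proof of Theorem \ref{th:sep}}

For a finite set $\{y_j\}$ and numbers $c_j$, let
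\[
\beta_0=\max\Bigl\{\Bigl|\sum c_jF(y_j)\Bigr|:F\in B_1,\ \|F\|\le1\Bigr\}.
\]
The maximum exists by Montel's theorem. We claim that for every $\beta_1>\beta_0$ there is an $L$ such that
\[
\Bigl|\sum c_j\tilde q(y_0+y_j)\Bigr|\le\beta_1
\]
for all $N,r,\ell$, all $y_0\in[L,\pi m-L]$ and all $q$ in the unit ball of $W$. Otherwise there is a sequence of violations with $L\to\infty$. By Lemma \ref{growth}(c), the functions $\tilde q(y_0+w)$ are analytic and bounded by $e^{|\Im w|}$ on $|w|<L/4$. A subsequence converges to an element of the unit ball of $B_1$, contradicting $\beta_1>\beta_0$. By Lemma \ref{dual}, the required smooth $g$ therefore exists for every $\beta>\beta_0$, once $L$ is large.

If $\Delta<\Delta_*$, choose $M$ points $y_j$ and values $\omega_j$ that show $\Delta$ is not admissible, and put $c_j=\bar\omega_j/M$. Then $\beta_0<1$, since equality would yield an interpolant.

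If $\Delta<\pi$, take $y_j=j\Delta$ and $c_j=(-1)^j2^{-k}\binom kj$ for $0\le j\le k$. Bernstein's inequality $\|F(\cdot+\Delta)-F\|\le2\sin(\Delta/2)\|F\|$ for $F\in B_1$ \cite[Chapter 11]{Bo}, applied $k$ times, gives $\beta_0\le\sin^k(\Delta/2)$. This tends to zero. \qed

\subsection{Proof of Theorem \ref{th:conv}}

We construct a band-limited dual function in the variable $y=\varphi(x)$ and transfer it to $W$ by Lagrange interpolation. The first lemma provides the interpolation nodes: they are the zeros of an element of $W$ that grows almost as fast as Lemma \ref{growth} allows.

\begin{lemma}\label{comp}
There is a real function $u(t)=\sin^\nu t\;p(\cos t)$, where $p$ has degree $m$ and $m$ simple zeros in $(-1,1)$, with $|u(\pi-t)|=|u(t)|\le1$ on $\mathbb R$. There are also points $t_*<\tau_1<\tau_2<\pi/2$ such that $u\ge\frac12$ on $[\tau_1,\tau_2]$,
\[
\Phi(\tau_2)\le\pi/2,\qquad(\tau_2-\tau_1)\kappa(\tau_1)\ge c,
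\]
and for $\tau\in\{\tau_1,\tau_2\}$, $s\ge0$ and $v=\Im\Phi(\tau+is)$,
\begin{equation}\label{line}
\frac{dv}{ds}\ge\kappa(\tau_1),\qquad|\Re\Phi(\tau+is)|\le2+v,\qquad|u(\tau+is)|\ge\frac{c\,e^v}{1+v}.
\end{equation}
\end{lemma}

\begin{proof}
For $\ell=0$, take $u=\cos nt$, $\tau_1=1/(2n)$ and $\tau_2=1/n$. For $\ell\ge1$, let $p$ be a positive multiple of the Gegenbauer polynomial $C_m^{(\nu)}$. By \cite[(4.7.11)]{Sz},
\begin{equation}\label{ode}
u''+Ku=0,\qquad K=n^2-\frac{\nu(\nu-1)}{\sin^2t}=\kappa^2+\frac{\nu}{\sin^2t}.
\end{equation}

\emph{The real line.} Let $\tau_2$ be the first positive critical point of $u$. It precedes the first positive zero, so $\tau_2<\pi/2$. Normalize $u(\tau_2)=1$. We have $u''<0$ somewhere in $(0,\tau_2)$, and $K$ increases on $(0,\pi/2]$, so $K>0$ on $[\tau_2,\pi/2]$. There Sonin's function $u^2+u'^2/K$ has derivative $-K'u'^2/K^2\le0$. Hence $|u|\le1$, and \eqref{peak} gives $\Phi(\tau_2)\ge c_0$.

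On $(t_*,\tau_2)$, the angle $\vartheta=\arctan(\kappa u/u')$ lies in $(0,\pi/2)$ and satisfies
\[
\vartheta'=\frac{\kappa'uu'+\kappa u'^2+\kappa Ku^2}{u'^2+\kappa^2u^2}\ge\kappa .
\]
So $\Phi(\tau_2)\le\pi/2$.

By Lemma \ref{growth}(c), there is an absolute $c_1\in(0,c_0/2]$ such that $u\ge\frac12$ on $[\tau_1,\tau_2]$, where $\tau_1$ is defined by $\Phi(\tau_1)=\Phi(\tau_2)-c_1$. By \eqref{conc},
\[
\kappa(\tau_1)\ge\frac{\Phi(\tau_1)}{\tau_1-t_*}\ge\frac{\Phi(\tau_2)}{2(\tau_2-t_*)}\ge\frac{\kappa(\tau_2)}4 .
\]
Hence $(\tau_2-\tau_1)\kappa(\tau_1)\ge c_1/4$.

\emph{The vertical lines.} Let $t=\tau+is$ with $s>0$. From $|\sin t|\ge\sin\tau$ we get $\Re(\kappa(t)^2)\ge\kappa(\tau)^2$. Thus $\Re\kappa(t)\ge\max\{\kappa(\tau),|\Im\kappa(t)|\}$, which gives the first two inequalities in \eqref{line}.

Write $\Lambda=u'/u=\nu\cot t+Z$, where
\[
Z=\frac12\sum_{k=1}^m\Bigl(\cot\frac{t-\theta_k}2+\cot\frac{t+\theta_k}2\Bigr)
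\]
and $\cos\theta_k$ are the zeros of $p$. Equation \eqref{ode} becomes $\Lambda^2+\kappa^2=-Z'$. Both $Z$ and $\cot$ map the upper half-plane into the lower one. The Schwarz--Pick lemma therefore gives $|Z'|\le|\Im Z|/s\le|\Im\Lambda|/s$. Since $\Re\kappa>0$ and $\Im\Lambda<0$, we also have $|\Lambda-i\kappa|\ge|\Im\Lambda|$. Dividing, we obtain $|\Lambda+i\kappa|\le1/s$, and so
\begin{equation}\label{ric}
\frac{d}{ds}\log|u(\tau+is)|=-\Im\Lambda\ge\max\Bigl\{0,\ \frac{dv}{ds}-\frac1s\Bigr\}.
\end{equation}

Let $s_0=(\tau-t_*)/2$. Harnack's inequality for $\Re\kappa$ on the disc $|t-\tau|<2s_0$, together with \eqref{conc}, gives $v(s_0)\le3s_0\kappa(\tau)\le3\pi/2$. Also $v\ge s\kappa(\tau)$ and $s_0\kappa(\tau)\ge\Phi(\tau)/2\ge c_0/4$, so $s/s_0\le4v/c_0$. Integrating \eqref{ric} gives
\[
|u(\tau+is)|\ge\tfrac12e^{v-v(s_0)}\min\{1,s_0/s\}\ge c\,e^v/(1+v).\qedhere
\]
\end{proof}

\begin{lemma}\label{transfer}
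For $0<\sigma<1$ and $0<\eta\le1$ there is $L=L(\sigma,\eta)\ge8$ with the following property. Whenever $\pi m\ge2L$, there is a linear map $\mathcal T:B_\sigma\to W$ such that, for $\|F\|\le1$ and $q=\mathcal TF$,
\begin{align}
|q(x)|&\le|F(\varphi(x))|+\eta,&&x\in[-1,1],\label{T1}\\
|\tilde q^{(k)}(y)-F^{(k)}(y)|&\le\eta,&&y\in[L-1,\pi m-L+1],\quad k=0,1,2.\label{T2}
\end{align}
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\sigma$. Put $\epsilon=(1-\sigma)/2$ and
\[
\chi(y)=\int_{L/2}^{\pi m-L/2}\frac{1-\cos\epsilon(y-w)}{\pi\epsilon(y-w)^2}\,dw,\qquad G=\chi F.
\]
Then $\chi\in B_\epsilon$, $0\le\chi\le1$ on $\mathbb R$, and $1-\chi\le C/L$ on $[3L/4,\pi m-3L/4]$. With $v=|\Im y|$, we have $|\chi(y)|\le e^{\epsilon v}$ everywhere, and $|\chi(y)|\le Ce^{\epsilon v}/L$ if $\Re y\notin[L/4,\pi m-L/4]$. Treating the cases $2+v<L/4$ and $2+v\ge L/4$ separately, we find
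\begin{equation}\label{G}
|G(y)|\le\frac CL(1+v)e^{(1-\epsilon)v}\quad\text{if}\quad\min\{\Re y,\ \pi m-\Re y\}\le2+v .
\end{equation}

Take $u,\tau_1,\tau_2$ from Lemma \ref{comp}, and define $q=\mathcal TF\in W$ by
\[
Q(t_0)=u(t_0)\sum_\theta\frac{G(\Phi(\theta))\sin\theta}{u'(\theta)(\cos\theta-\cos t_0)},
\]
where $\theta$ runs over the zeros of $u$ in $(\tau_2,\pi-\tau_2)$.

Fix $t_0\in[0,\pi]$ with $u(t_0)\ne0$. Choose $\tau\in\{\tau_1,\tau_2\}$ such that $t_0$ is at distance at least $(\tau_2-\tau_1)/2$ from both $\tau$ and $\pi-\tau$. Let $\Gamma$ be the positively oriented boundary of the strip $\tau<\Re t<\pi-\tau$. The residue theorem gives
\begin{equation}\label{res}
\mathbf 1_{(\tau,\pi-\tau)}(t_0)\,G(\Phi(t_0))-Q(t_0)=\frac{u(t_0)}{2\pi i}\int_\Gamma\frac{G(\Phi(t))}{u(t)}\,\frac{\sin t\,dt}{\cos t_0-\cos t}.
\end{equation}
Horizontal segments at height $\pm s$ contribute nothing in the limit: for fixed parameters, $|\Im\Phi|=ns+O(1)$ on them, while $|u|$ has exact order $e^{ns}$.

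The last fraction in \eqref{res} is $\frac12\bigl(\cot\frac{t-t_0}2+\cot\frac{t+t_0}2\bigr)dt$. Since $|\cot z|\le1/|\sin\Re z|$, its coefficient has modulus at most $\pi/|\Re t-t_0|\le2\pi/(\tau_2-\tau_1)$. We use $v=|\Im\Phi|$ as the variable on each of the four half-lines of $\Gamma$, which are symmetric to one another. By \eqref{line} and \eqref{G}, the right side of \eqref{res} has modulus at most
\[
\frac{C}{L\,(\tau_2-\tau_1)\kappa(\tau_1)}\int_0^\infty(1+v)^2e^{-\epsilon v}\,dv\le\frac CL .
\]
If $t_0\notin(\tau,\pi-\tau)$, then $\Phi(t_0)$ is within $\pi/2$ of $0$ or $\pi m$, so $|G(\Phi(t_0))|\le C/L$ by \eqref{G}. By continuity, $|q-G\circ\varphi|\le C/L$ on all of $[-1,1]$. This gives \eqref{T1} for large $L$.

It also gives $|\tilde q-F|\le C/L$ on $[3L/4,\pi m-3L/4]$. There the third derivative of $\tilde q-F$ is bounded, by Lemma \ref{growth}(c) and Bernstein's inequality. Central differences with step $L^{-1/3}$ show that the first two derivatives are at most $CL^{-1/3}$ on $[L-1,\pi m-L+1]$. This proves \eqref{T2}.
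\end{proof}

The definition of $\Delta_*$ leaves no margin to absorb the error $\eta$. The next lemma creates one at an arbitrarily small cost in separation.

\begin{lemma}\label{robust}
For $\Delta>\Delta_*$ there are $\sigma<1$, $\alpha>0$ and $A\ge1$ such that the following hold for every finite $\Delta$-separated set $Y=\{y_j\}$, with $d_Y(y)=\min\{1,\operatorname{dist}(y,Y)\}$.
\begin{enumerate}
\item[(a)] For all $|\omega_j|=1$, some $F\in B_\sigma$ has $F(y_j)=\omega_j$ and $|F|\le1-\alpha d_Y^2$ on $\mathbb R$.
\item[(b)] There is a linear map $\mathcal H$, of norm at most $A$ from $\ell^\infty$ to $B_\sigma$, that sends $(a_j,b_j)_j$ to a function with value $a_j$ and derivative $b_j$ at $y_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\sigma_0<1$ with $\sigma_0\Delta>\Delta_*$. By dilation and convexity, values of modulus at most one on a finite $\Delta$-separated set can be interpolated from the unit ball of $B_{\sigma_0}$. Let $\epsilon=(1-\sigma_0)/2$, $\sigma=\sigma_0+\epsilon$ and $\psi(y)=\bigl(\sin(\epsilon y/6)/(\epsilon y/6)\bigr)^6$.

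(a) Let $F_*$ interpolate the values $\omega_j$. For $k\in\mathbb Z$, let $F_k$ vanish at $k$ and equal $\omega_j$ at each $y_j$ with $|y_j-k|\ge\Delta$. All these functions are taken from the unit ball of $B_{\sigma_0}$. Put
\[
v_k(y)=\gamma\,\psi(y-k)\prod_{|y_j-k|<\Delta}(y-y_j)^2,\qquad F=F_*+\sum_kv_k\,(F_k-F_*).
\]
The product has at most two factors, so $\sum_kv_k\le1$ on $\mathbb R$ for some $\gamma=\gamma(\Delta)>0$. The partial sums then lie in the unit ball of $B_\sigma$, and so does $F$. For all $j$ and $k$, either $v_k(y_j)=0$ or $F_k(y_j)=F_*(y_j)$. Hence $F(y_j)=\omega_j$.

Given $y\in\mathbb R$, choose $k$ with $|y-k|\le\frac12$. Then $|F_k(y)|\le\frac12$ by Bernstein's inequality. Since $\Delta>2$, at most one node is within distance $1$ of $y$, so $v_k(y)\ge\gamma d_Y(y)^2/2$. As $F(y)$ is a convex combination of $F_*(y)$ and the values $F_i(y)$, we get $|F(y)|\le1-v_k(y)/2\le1-\gamma d_Y(y)^2/4$.

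(b) Take a real function in the unit ball of $B_{\sigma_0}$ that equals $1$ at $y_j$ and $-1$ at the other nodes, and let $e_j$ be its average with the constant $1$. Then $0\le e_j\le1$ and $e_j(y_i)=\delta_{ij}$, so $e_j'(y_i)=0$. The map
\[
\mathcal H(a,b)(y)=\sum_j\bigl(a_j+b_j(y-y_j)\bigr)e_j(y)\psi(y-y_j)
\]
has the required properties.
\end{proof}

We can now prove the theorem. From here on, constants depend only on $\Delta$. Take $\sigma,\alpha,A$ from Lemma \ref{robust}. Let $\eta\le1/(2A)$ be a number to be fixed below, and take $L$ and $\mathcal T$ from Lemma \ref{transfer}. The points $y_j=\varphi(x_j)$ are $\Delta$-separated and lie in $[L,\pi m-L]$.

Write $Jq=(\tilde q(y_j),\tilde q'(y_j))_j$. By \eqref{T2}, $\|J\mathcal T\mathcal H-I\|\le A\eta\le\frac12$ on $\ell^\infty$, and by \eqref{T1}, $\|\mathcal T\|\le2$. Therefore $E=\mathcal T\mathcal H(J\mathcal T\mathcal H)^{-1}$ is a right inverse of $J$, with $\|E\|\le4A$.

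Let $F$ be given by Lemma \ref{robust}(a) with $\omega_j=\bar c_j/|c_j|$, and set
\[
q=\mathcal TF+E\bigl((F(y_j),F'(y_j))_j-J\mathcal TF\bigr).
\]
The second term has norm at most $4A\eta$. The function $\tilde q-F$ vanishes together with its derivative at $y_j$. By \eqref{T2} and Lemma \ref{growth}(c), its second derivative is at most $C\eta$ in modulus on $[y_j-1,y_j+1]$. So $|q|\le1-(\alpha-C\eta)d_X^2$ on each $I_j$. Elsewhere $d_X=1$, and the same bound follows from \eqref{T1}. We fix $\eta$ so that $C\eta\le\alpha/2$, and obtain
\begin{equation}\label{final}
q\in W,\qquad q(x_j)=\bar c_j/|c_j|,\qquad|q|\le1-\tfrac\alpha2d_X^2\quad\text{on }[-1,1].
\end{equation}

The remaining argument is standard; compare \cite{CF2,DM}. Let $\mu=f^{(r+1)}$, $\lambda=g^{(r+1)}$ and $\varepsilon=\|f_1^{(r+1)}\|_{TV}$. By Lemma \ref{dual}, $|\langle\lambda-\mu,p\rangle|\le\varepsilon\|p\|$ for all $p\in W$. With \eqref{final}, this gives
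\[
\|\mu\|_{TV}-\varepsilon\le|\langle\lambda,q\rangle|\le\|\mu\|_{TV}+\varepsilon-\frac\alpha2\int d_X^2\,d|\lambda| .
\]
Hence $\int d_X^2\,d|\lambda|\le4\varepsilon/\alpha$.

Next choose unimodular $a_j$ with $a_j(\lambda(I_j)-c_j)\ge0$, and let $p=E((a_j,0)_j)$. The intervals $I_j$ are disjoint, and Lemma \ref{growth}(c) gives $|p-\sum_ja_j\mathbf 1_{I_j}|\le Cd_X^2$. So
\[
\sum_j|\lambda(I_j)-c_j|\le|\langle\lambda-\mu,p\rangle|+C\int d_X^2\,d|\lambda|\le C\varepsilon .
\]
This proves \eqref{stab}. Finally, $d_X$ vanishes only on $X$, because the knots lie outside the layers. For $f_1=0$, estimate \eqref{stab} thus gives $\lambda=\mu$, and Lemma \ref{dual} gives $g=f$. \qed

\section{Recasting the results in the Chebyshev metric}

To compare with \cite{BDF}, we return to the metric $\rho$. Write $t(x)=\rho(x,\{\pm1\})$.

\begin{corollary}
There are absolute constants $c,C>0$ such that the following hold for $1\le\ell\le n/4$, with $h=\ell^{1/3}/n$.
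\begin{enumerate}
\item[(i)] No spline with a knot $x$ such that $t(x)<t_*+ch$ solves \eqref{P}.
\item[(ii)] A spline whose knots satisfy $t(x_j)\ge t_*+Ch$ and $\rho(x_i,x_j)\ge Ch$ for $i\neq j$ is the unique solution of \eqref{P}.
\item[(iii)] If $t_*+(C+c)h\le\pi/2$, a spline with jumps $1$ and $-1$ at $\cos(t_*+Ch)$ and $\cos(t_*+(C+c)h)$ does not solve \eqref{P}.
\item[(iv)] A spline whose knots satisfy $\sqrt{1-x_j^2}\ge(4\ell+C)/n$ and $\rho(x_i,x_j)\ge4\pi/N$ for $i\neq j$ is the unique solution of \eqref{P}.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $t_*\le\pi/6$ and $t_*\asymp\ell/n$. For $t=t_*+sh\le\pi/2$, the identity in \eqref{airy} and \eqref{conc} give
\[
h\kappa(t)\asymp\Bigl(\frac{s}{1+s\ell^{-2/3}}\Bigr)^{1/2},\qquad\Phi(t)\asymp s\,h\kappa(t).
\]
Thus $\Phi(t)\le C's^{3/2}$, and (i) follows from Theorem \ref{th:edge}. For $s\ge1$ we have $h\kappa\ge c'$ and $\Phi\ge c's$. So for large $C$, (ii) follows from Theorem \ref{th:conv} with $\Delta=3\pi$, which is allowed by \eqref{star}.

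In (iv), $\kappa\ge\sqrt3\,n/2$ wherever $\sin t\ge4\ell/n$. The knots are therefore $2\sqrt3\,\pi$-separated in $d$, and at $d$-distance at least $\sqrt3\,C/2$ from the endpoints. Theorem \ref{th:conv} applies again.

With $C$ now fixed, the two knots in (iii) are at $d$-distance at most $C'c\sqrt{C+1}$ from each other. For small $c$, the derivative bound in Lemma \ref{growth}(c) rules out \eqref{cert}.
\end{proof}

So the separation $4\pi/N$ survives the loss of boundary data on a smaller interval. At the edge of the recoverable interval, the separation must grow by a factor of order $\ell^{1/3}$. The lost region can be large: without boundary data and with $r+1=N/3$, we have $t_*=\pi/6$, and \eqref{P} recovers no spline that has a knot with $|x|\ge\sqrt3/2$, however large $N$ is.

\begin{thebibliography}{99}

\bibitem{BDF} T. Bendory, S. Dekel and A. Feuer, Exact recovery of non-uniform splines from the projection onto spaces of algebraic polynomials, J. Approx. Theory 182 (2014); arXiv:1412.6254.

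\bibitem{Bo} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem{CF} E. J. Cand\`es and C. Fernandez-Granda, Towards a mathematical theory of super-resolution, Comm. Pure Appl. Math. 67 (2014); arXiv:1203.5871.

\bibitem{CF2} E. J. Cand\`es and C. Fernandez-Granda, Super-resolution from noisy data, J. Fourier Anal. Appl. 19 (2013).

\bibitem{DM} Y. De Castro and G. Mijoule, Non-uniform spline recovery from small degree polynomial approximation, J. Math. Anal. Appl. 430 (2015); arXiv:1402.5662.

\bibitem{FG} C. Fernandez-Granda, Super-resolution of point sources via convex programming, Inf. Inference 5 (2016); arXiv:1507.07034.

\bibitem{FD} M. Ferreira Da Costa and W. Dai, A tight converse to the spectral resolution limit via convex programming, arXiv:1801.04761.

\bibitem{Ga} M. I. Ganzburg, Limit theorems of polynomial approximation with exponential weights, Mem. Amer. Math. Soc. 192 (2008).

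\bibitem{LSV} M. Lachance, E. B. Saff and R. S. Varga, Bounds for incomplete polynomials vanishing at both endpoints of an interval, in \emph{Constructive Approaches to Mathematical Models}, Academic Press, 1979, 421--437.

\bibitem{PKP} C. Poon, N. Keriven and G. Peyr\'e, The geometry of off-the-grid compressed sensing, Found. Comput. Math. 23 (2023).

\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\end{thebibliography}

\end{document}
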